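\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Time Consistency of Expected Conditional\\ Risk Measures via a Splitting Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected conditional risk measures (ECRMs) serve as objectives in risk-averse reinforcement learning, and Yu and Shen proved that they are time consistent over a discounted infinite horizon. Their proof uses a convergence theorem for infinitely nested risk measures and then carries an inequality through every intermediate stage. We give a self-contained proof that needs neither step. We write the ECRM as a series with geometrically decaying terms and split it once. The value at any earlier stage then depends on the value at a later stage through a single one-step risk measure. Convexity and positive homogeneity are not needed. We also recover the contraction property of the associated Bellman operator by Blackwell's classical argument, and apply the splitting formula to two examples.
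\end{abstract}

\section{INTRODUCTION}
An agent who controls a Markov decision process (MDP) often cares about bad outcomes as well as average ones. Coherent risk measures \cite{artzner}, such as conditional value-at-risk (CVaR) \cite{ru}, express this concern for a single reward. For a stream of rewards, the assessments made at different stages should also be compatible. If two streams coincide before stage $k$ and the first is certain to be preferred at stage $k$, then it should be preferred earlier too. This requirement is called \emph{time consistency}.

There are two common ways to build a multi-period objective from one-step risk measures. One is to compose them. Ref.\ \cite{rusz} related such compositions to time consistency and proved that discounted infinite compositions converge on bounded sequences. The other is to add up their expectations. Sums of this kind appear in \cite{pr05}, and in \cite{pr07} under the name of separable expected conditional functionals; see \cite{kp} for time consistency of finite-horizon functionals in that framework. Ref.\ \cite{hp} studied these sums as expected conditional risk measures (ECRMs), rewrote them as compositions, and proved a consistency property of optimal solutions over a finite horizon.

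The main theorem of Yu and Shen \cite[Theorem~1]{ys} states that discounted infinite-horizon ECRMs are time consistent in the sense of \cite{rusz}. They convert the sum into an infinite composition, obtain its convergence from \cite[Theorem~3]{rusz}, and apply monotonicity at each stage between the two being compared. Later work on policy gradient methods \cite{yy} refers to \cite{ys} for this result, and we know of no other proof of it.

This paper proves the same theorem by working with the sum. Convergence then follows by comparison with a geometric series, and time consistency can be read off from one splitting formula, Eq.\ \eqref{eq:split}. Our tool is the combination of translation invariance and the tower property that \cite{hp,ys} use to pass between sums and compositions. What we add is the observation that it applies to two arbitrarily distant stages at once. For completeness, we also prove the contraction result \cite[Theorem~2]{ys}, by an argument due to Blackwell \cite{blackwell}.

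\section{Preliminaries}
\subsection{Markov Decision Processes and Reward Sequences}
An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'|s,a)$, rewards $r(s,a)$, a discount factor $0<\gamma<1$ and a fixed initial state $s_1$. A policy produces rewards $r_t=r(s_t,a_t)$ adapted to the history of the process.

Time consistency involves only this information structure. We therefore fix any probability space with a filtration $\mathcal F_1\subset\mathcal F_2\subset\cdots$ in which $\mathcal F_1$ is trivial, and put
\[
\mathcal F_0=\mathcal F_1,\quad \E_t=\E[\,\cdot\,|\mathcal F_t],\quad \Z_t=L^\infty(\mathcal F_t).
\]
Relations between random variables hold almost surely. As in \cite{ys}, ECRMs are defined on \emph{bounded reward sequences} $r=(r_t)$, meaning that $r_t\in\Z_t$ and $|r_t|\le M$ for all $t$ and some constant $M$.

\subsection{One-Step Conditional Risk Measures}
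\begin{definition}\label{def:one}
For $t\ge2$, we call $\rho_t:\Z_t\to\Z_{t-1}$ a one-step conditional risk measure if $\rho_t(0)=0$ and $\rho_t$ is
\begin{enumerate}
\item monotone: $\rho_t(X)\ge\rho_t(Y)$ whenever $X\ge Y$;
\item translation invariant: $\rho_t(X+W)=\rho_t(X)+W$ whenever $W\in\Z_{t-1}$.
\end{enumerate}
\end{definition}

The coherent measures of \cite{ys} are monotone, translation invariant, convex and positively homogeneous. Homogeneity gives $\rho_t(0)=0$, so Definition~\ref{def:one} includes them all. Since $\rho_t(\pm c)=\pm c$ for a constant $c$, monotonicity gives
\begin{equation}\label{eq:bound}
|X|\le c\quad\Longrightarrow\quad|\rho_t(X)|\le c.
\end{equation}
In particular, a measure given on a larger space, such as $L^p(\mathcal F_t)$, restricts to a mapping from $\Z_t$ to $\Z_{t-1}$.

The example used in reinforcement learning is
\begin{equation}\label{eq:meancvar}
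\rho_t(X)=(1-\lambda_t)\E_{t-1}X+\lambda_t\CVaR_t(X),
\end{equation}
with $\lambda_t\in[0,1]$. Here the lower-tail CVaR at level $\alpha_t\in(0,1)$ is given by the conditional form of the formula in \cite{ru},
\begin{equation}\label{eq:cvar}
\CVaR_t(X)=\esssup_{\eta\in\Z_{t-1}}\Big\{\eta-\frac1{\alpha_t}\E_{t-1}\big[(\eta-X)_+\big]\Big\}.
\end{equation}
The measure \eqref{eq:meancvar} satisfies Definition~\ref{def:one}. It is concave and in general not convex, which is one reason to leave convexity out of the hypotheses.

\subsection{Time Consistency}
\begin{definition}[\cite{rusz,ys}]\label{def:tc}
A dynamic risk measure is a family $\{\F_{k,\infty}\}_{k\ge1}$ of monotone mappings, where $\F_{k,\infty}(r)\in\Z_k$ depends only on $r_k,r_{k+1},\ldots$. It is time consistent if $\F_{l,\infty}(r)\ge\F_{l,\infty}(u)$ whenever $1\le l<k$ and the bounded reward sequences $r,u$ satisfy
\[
r_t=u_t\ \ (l\le t<k)\quad\text{and}\quad\F_{k,\infty}(r)\ge\F_{k,\infty}(u).
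\]
\end{definition}

\section{Time Consistency via a Splitting Formula}\label{sec:main}
Let $r$ be a bounded reward sequence and write $x_t=\gamma^{t-1}r_t$. For a finite horizon $T$, set $\F_{T,T}(r)=x_T$ and, for $1\le k<T$,
\begin{equation}\label{eq:def}
\F_{k,T}(r)=x_k+\E_{k-1}\big[\rho_{k+1}\big(\F_{k+1,T}(r)\big)\big].
\end{equation}
The dynamic ECRM is $\F_{k,\infty}=\lim_{T\to\infty}\F_{k,T}$. This is the infinite composition in \cite[Eqs.\ (5)--(6)]{ys}, where $\E_{k-1}\circ\rho_{k+1}$ is written $\tilde\rho_{k+1}^{\,s_{[1,k-1]}}$. For $k=1$ the expectation $\E_0$ has no effect, because the values of $\rho_2$ are constants.

We need one identity. Let $1\le l<k$ and $X\in\Z_k$, and let $S$ be any bounded random variable. Translation invariance moves $\E_{k-1}S$ out of $\rho_k$, and $\E_{l-1}\E_{k-1}=\E_{l-1}$, so
\begin{equation}\label{eq:key}
\E_{l-1}\big[\rho_k(X+\E_{k-1}S)\big]=\E_{l-1}\big[\rho_k(X)+S\big].
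\end{equation}
For adjacent stages, this identity unfolds \eqref{eq:def} into
\begin{equation}\label{eq:sum}
\F_{k,T}(r)=x_k+\E_{k-1}\Big[\sum_{t=k+1}^{T}\rho_t(x_t)\Big].
\end{equation}
Indeed, \eqref{eq:sum} holds for $k=T$, and \eqref{eq:key} for the stages $k<k+1$ carries it from $k+1$ to $k$.

By \eqref{eq:bound}, $|\rho_t(x_t)|\le M\gamma^{t-1}$. The sum in \eqref{eq:sum} therefore converges in $L^\infty$ as $T\to\infty$, and so does its conditional expectation. Thus $\F_{k,\infty}(r)$ exists, is given by \eqref{eq:sum} with $T=\infty$, and is monotone in $r$. For $k=1$ and positively homogeneous $\rho_t$, we obtain $r_1+\sum_{t\ge2}\gamma^{t-1}\E[\rho_t(r_t)]$, which is the objective in \cite[Eq.\ (3)]{ys}.

\begin{theorem}\label{thm:tc}
For every $0<\gamma<1$ and all one-step conditional risk measures $\rho_2,\rho_3,\ldots$, coherent or not, the dynamic ECRM $\{\F_{k,\infty}\}_{k\ge1}$ is time consistent.
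\end{theorem}

\begin{proof}
Fix $1\le l<k$ and put $S=\sum_{t>k}\rho_t(x_t)$, so that $\F_{k,\infty}(r)=x_k+\E_{k-1}S$. Split the series \eqref{eq:sum} for $\F_{l,\infty}(r)$ just before its term $t=k$, and apply \eqref{eq:key}:
\begin{align}
\F_{l,\infty}(r)&=\F_{l,k-1}(r)+\E_{l-1}\big[\rho_k(x_k)+S\big]\nonumber\\
&=\F_{l,k-1}(r)+\E_{l-1}\big[\rho_k\big(\F_{k,\infty}(r)\big)\big].\label{eq:split}
\end{align}
Let $r,u$ be as in Definition~\ref{def:tc}. The first term of \eqref{eq:split} is the same for both, since it involves only stages $l,\ldots,k-1$. The second is at least as large for $r$ as for $u$, since $\rho_k$ and $\E_{l-1}$ are monotone.
\end{proof}

The concluding step in \cite{ys} is also short, but it needs more preparation. It represents $\F_{l,\infty}$ by $k-l$ nested mappings $\tilde\rho_t=\E_{t-2}\circ\rho_t$ applied to $\F_{k,\infty}$. This requires the convergence of the infinite composition and the passage of the limit through those nonlinear mappings. The convergence theorem quoted from \cite{rusz} also needs a small adaptation, because it is formulated for coherent mappings from $\Z_t$ to $\Z_{t-1}$, while $\tilde\rho_t(W)=\E_{t-2}W$ can differ from $W\in\Z_{t-1}$. In the argument above, the only limit is that of a geometrically bounded series, and it passes only through a conditional expectation. There is no chain of inequalities and no separate case $l=1$.

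We now turn to the Bellman operator that \cite{ys} associates with \eqref{eq:meancvar}. There the threshold in \eqref{eq:cvar} is chosen together with the action and remembered for one stage. Let $H\subset\mathbb R$ be the nonempty set of allowed thresholds.

\begin{definition}[\cite{ys}]
Fix a stage $t\ge 2$. For a real function $Q$ on $\mathcal S\times H\times\mathcal A\times H$ such that the suprema below are finite, let
\begin{align*}
&\mathcal TQ(s,\eta,a,\eta')=(1-\lambda_t)r(s,a)-\frac{\lambda_t}{\alpha_t}\big(\eta-r(s,a)\big)_+\\
&\quad+\gamma\lambda_{t+1}\eta'+\gamma\sum_{s'}P(s'|s,a)\sup_{a',\eta''}Q(s',\eta',a',\eta'').
\end{align*}
\end{definition}

\begin{theorem}\label{thm:contraction}
Any two such functions satisfy
\[
\|\mathcal TQ_1-\mathcal TQ_2\|_\infty\le\gamma\|Q_1-Q_2\|_\infty.
\]
\end{theorem}

\begin{proof}
We follow \cite{blackwell}. We may assume that $\delta=\|Q_1-Q_2\|_\infty$ is finite. Since $Q_1\le Q_2+\delta$ and $\mathcal T$ preserves order,
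\[
\mathcal TQ_1\le\mathcal T(Q_2+\delta)=\mathcal TQ_2+\gamma\delta.
\]
Exchanging $Q_1$ and $Q_2$ gives the other inequality.
\end{proof}

When $H$ is bounded, as in the algorithm of \cite{ys}, $\mathcal T$ maps the Banach space of bounded functions into itself. Its iterates then converge to its unique fixed point in that space.

\section{Two Illustrations of the Splitting Formula}
Nothing in this section is needed for Theorems~\ref{thm:tc} and~\ref{thm:contraction}.

\subsection{The Size of a Preference under Mean--CVaR}
Suppose that $\rho_k$ has the form \eqref{eq:meancvar}, and let $r,u$ be as in Definition~\ref{def:tc}. Subtracting the two instances of \eqref{eq:split} and dropping the nonnegative difference of CVaR terms gives
\begin{multline*}
\F_{l,\infty}(r)-\F_{l,\infty}(u)\\
\ge(1-\lambda_k)\,\E_{l-1}\big[\F_{k,\infty}(r)-\F_{k,\infty}(u)\big].
\end{multline*}
The factor depends neither on $k-l$ nor on the risk measures at the other stages.

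The factor cannot be improved. Let $A\in\mathcal F_k$ be independent of $\mathcal F_{k-1}$ and have probability $1-\alpha_k$. Take $u=0$, $r_k=\mathbf 1_A$ and $r_t=0$ for $t\ne k$. For $X=x_k$, the expression in braces in \eqref{eq:cvar} is at most $\eta-\eta_+\le0$ and vanishes at $\eta=0$. Hence $\CVaR_k(x_k)=0$, and both sides of the inequality equal $(1-\lambda_k)(1-\alpha_k)\gamma^{k-1}$.

\subsection{Unbounded Rewards}
Boundedness was used only to sum the series. If Definition~\ref{def:one} holds with $\Z_t=L^1(\mathcal F_t)$, the same proof, with limits in $L^1$, applies to all reward sequences for which $\sum_t\rho_t(x_t)$ converges in $L^1$.

For the measure \eqref{eq:meancvar}, choosing $\eta=0$ in \eqref{eq:cvar} and using $(\eta-X)_+/\alpha_t\ge\eta-X$ give, respectively,
\[
-\alpha_t^{-1}\E_{t-1}|X|\le\CVaR_t(X)\le\E_{t-1}X.
\]
Thus $\E|\rho_t(x_t)|\le\gamma^{t-1}\E|r_t|/\alpha_t$, and the series converges whenever $\inf_t\alpha_t>0$ and $\sup_t\E|r_t|<\infty$. This allows normal and log-normal rewards such as those in the experiments of \cite{ys}.

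\section{CONCLUSIONS}
We proved the time consistency of discounted infinite-horizon ECRMs from the identity \eqref{eq:key}, a geometric bound and one splitting of a series. The proof covers every coherent one-step measure allowed in \cite{ys} and uses no result from the theory of nested risk measures. The splitting formula also gives a sharp bound on how much of a later mean--CVaR preference is retained at earlier stages, and it remains valid for unbounded rewards when the series converges in $L^1$.

\end{document}
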